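# Linear real-time disaggregation is near-optimal for scalar subsystems with symmetric bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete-time resource allocation among time-varying scalar linear subsystems with symmetric bounds on the controls and states. An aggregated control, with $N$ components over the whole horizon, is revealed step by step and must be split among the subsystems at once. The loss of a splitting rule is the factor by which the bounds must be enlarged. For integrators and any compact convex symmetric set of aggregated controls, we prove that a linear rule comes within a factor $O(\log^4N)$ of the best nonlinear rule. For other nonzero coefficients the factor is $O(\log^4(N\chi))$, where $\chi$ bounds the coefficients, their inverses and the possible overshoot of the state bounds. If zero control keeps admissible states admissible, one linear rule realizes every aggregated control that is feasible with full foresight, with loss $O(\log N)$. This order is optimal even among nonlinear rules. The number of subsystems enters none of these bounds. For two-dimensional subsystems, linear rules can lose a factor of order $\sqrt{N/\log N}$.

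*Keywords:* Large-scale constrained control; Aggregation; Nonanticipative disaggregation; Linear decision rules

## 1. Introduction

Aggregation replaces the many controls of a large system by a few totals, and a disaggregation rule recovers the individual controls. In the two-level method of Litvinchev [16], aimed at simple subsystems that share resources, the rule is linear: $u^i_j(t)=\alpha^i_j(t)U^i(t)$. Its weights are adjusted iteratively for one objective, known in advance. This leaves open how much is lost by linear disaggregation itself. Can one linear rule be chosen beforehand, serve all objectives and run in real time, with a loss that does not grow with the number of subsystems?

This question is now prominent in the control of storage fleets. Proportional and affine rules give inner approximations of the set of feasible totals [13, 1, 17]. Exact real-time disaggregation can be impossible even for two devices [2], and the resulting cost is called the price of causality [15].

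It is also a question about linear decision rules in robust optimization [6]. Such rules are optimal for one scalar system with interval disturbances [8]. For two-stage covering problems their worst-case gap is of square-root order [7], and it is at most logarithmic for budgeted uncertainty [10]. Multistage guarantees for piecewise affine rules on general uncertainty sets are polynomial in the dimension [20]. We know of no earlier polylogarithmic guarantee for many coupled subsystems, many stages and an arbitrary symmetric convex uncertainty set.

We obtain such guarantees for scalar linear subsystems in discrete time with symmetric interval bounds. Let $N$ be the number of resources times the number of steps. A real-time rule can exist only if every request that vanishes before some time can be served, with foresight, by a control that also vanishes before that time. For integrators we show that this necessary condition is sufficient up to a factor $O(\log^4N)$, and that the rule can be taken linear. For other nonzero coefficients and positive state bounds, a conditioning parameter enters under the logarithm. For subsystems that can always remain idle, we find the exact worst-case order of the loss relative to full foresight: it is $\log N$, for linear and nonlinear rules alike.

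The proofs treat disaggregation as routing in a network whose edges expire. Without time constraints and with unit coefficients, a logarithmic linear rule follows from Räcke's oblivious routing [18], and we use his passage from capacities to lengths. The result closest to our logarithmic bound is the single-source routing of Ene et al. [11] in Eulerian digraphs. Its ratio is $O(\log^3n/\log\log n)$, where $n$ counts all nodes. Our amortization along a subsystem parallels theirs along a cycle. We also use random ball cutting [5] in its form for edge deletions [9], the telescoping of ball sizes from [12], and routing between consecutive scales as in [19]. The criterion resembles Arveson's Hilbert space condition for causal inversion [3]. The main new step is to write every change of routing as a sum of circulations multiplied by cut balances. Each balance can then be predicted separately without disturbing the resource equations.

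Section 2 formulates the problem. Section 3 proves the criterion for integrators. Section 4 treats other coefficients and gives the logarithmic bound. The examples in Section 5 supply the lower bounds.

## 2. Problem formulation

There are subsystems $j=1,\dots,J$, resources $i=1,\dots,I$ and steps $t=1,\dots,T$. The dynamics, the bounds and the aggregated controls are

$$x_j(t)=a_j(t)x_j(t-1)+\sum_i b^i_j(t)u^i_j(t),\qquad x_j(0)=0, \tag{2.1}$$

$$|u^i_j(t)|\le p^i_j(t),\qquad |x_j(t)|\le q_j(t), \tag{2.2}$$

$$U^i(t)=\sum_j u^i_j(t). \tag{2.3}$$

All variables are scalars and may be read as deviations from a nominal trajectory. The bounds are finite and may vanish, so they can express availability windows and deadlines. The data are known in advance, but $U$ is not.

Put $N=IT$. Let $P$ be the set of controls satisfying (2.1), (2.2), and let $\mathcal U\subset\mathbb R^N$ be its image under (2.3). A vector *starts at* $t$ if it vanishes at all times before $t$.

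A *request set* is a compact convex set $W=-W\subset\mathbb R^N$, for example $\mathcal U$. A *rule* $K$ assigns to each $U\in W$ a control satisfying (2.3), in such a way that $u(t)$ depends only on $U(1),\dots,U(t)$. Its *loss* is the infimum of those $\lambda$ for which $K(W)\subset\lambda P$. A *linear rule* has the form

$$u^i_j(t)=\sum_{s\le t}\sum_{i'}\alpha^{ii'}_j(t,s)U^{i'}(s). \tag{2.4}$$

Denote by $\lambda^*(W)$ the infimum of the losses of all rules, and by $\lambda_{\rm lin}(W)$ the infimum over linear rules.

Let $\sigma(W)$ be the least $\sigma$ with the following property: for every $t$, each $U\in W$ that starts at $t$ is the aggregate of a control in $\sigma P$ that starts at $t$. Here the control may depend on the whole of $U$. We have

$$\sigma(W)\le\lambda^*(W)\le\lambda_{\rm lin}(W). \tag{2.5}$$

Indeed, if $U$ starts at $t$, a rule answers $U$ and $-U$ identically before $t$. The control $\frac12(K(U)-K(-U))$ therefore starts at $t$, and its aggregate is $U$.

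We now write the equations in network form. Attach a *resource node* $(i,t)$ to each equation (2.3) and a *state node* $[j,t]$ to each equation (2.1). Let $\delta_v$ be the unit vector of node $v$. Put $z=(u,x)$ and extend $U$ by zero to the state nodes. The equations become $Bz=U$, and the columns of $u^i_j(t)$ and $x_j(t)$ are, respectively,

$$\delta_{(i,t)}-b^i_j(t)\delta_{[j,t]},\qquad \delta_{[j,t]}-a_j(t+1)\delta_{[j,t+1]}. \tag{2.6}$$

The last term is absent for $t=T$. We index the variables by $e$, denote their bounds by $c_e$, and write $\tau(e)$ and $\tau(v)$ for the times of variables and nodes.

Let $L$ be the span of $W$, and let $L_t$ consist of its vectors that start at $t$. A linear rule is the same as a linear map $K:U\mapsto z$ on $L$ such that $BKU=U$ and $KU$ starts at $t$ whenever $U\in L_t$. Put $\|K_e\|=\max_{U\in W}|(KU)_e|$. For positive *lengths* $\ell_e$, put $|z|_\ell=\sum_e\ell_e|z_e|$.

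**Lemma 2.1.** *Suppose that for every choice of positive lengths there is a linear rule with*

$$\sum_e\ell_e\|K_e\|\le\lambda\sum_e\ell_ec_e. \tag{2.7}$$

*Then some linear rule has loss at most $\lambda$.*

**Proof.** Let $Y$ be the set of vectors that dominate $(\|K_e\|)_e$ for some linear rule $K$. It is convex. It is also closed, because $\max_e\|K_e\|$ is a norm on a finite-dimensional space of maps. If $\lambda c\notin Y$, separation gives $\ell\ge0$ with $\inf_{y\in Y}(\ell,y)>\lambda(\ell,c)$. Since $Y$ lies in the nonnegative orthant, this inequality survives a small positive perturbation of $\ell$. That contradicts (2.7). $\square$

**Remark 2.2.** Suppose that $W$ is given as a linear image of a polytope described by inequalities, as $\mathcal U$ is. Duality then turns the conditions $\|K_e\|\le\lambda c_e$ into linear constraints [6]. Thus the best linear rule is found by one linear program of polynomial size, and the theorems below bound its value a priori.

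## 3. The criterion and the linear rule

In this section the subsystems are integrators with arbitrary bounds (2.2).

**Assumption 3.1.** All coefficients $a_j(t)$ and $b^i_j(t)$ equal 1.

Add a node $o$, put $\delta_o=0$, and let each variable $x_j(T)$ join $[j,T]$ to $o$. By (2.6), the variables are then the edges of an undirected graph. Let $G_t$ consist of the edges with $\tau(e)\ge t$. For given lengths, let $d_t$ be the distance in $G_t$, which may be infinite.

We call the resource nodes and $o$ *terminals*. There are $n=N+1$ of them. A terminal $v$ is *live at* $t$ if $v=o$ or $\tau(v)\ge t$. Such a terminal is connected to $o$ in $G_t$. Between consecutive terminals a simple path stays in one subsystem. Hence a simple path joining two terminals has at most $M=N(T+1)$ edges.

**Lemma 3.2.** *For every $r>0$ there are random partitions $\mathcal P_1,\dots,\mathcal P_T$ of the nodes, each refining the preceding one, with the following properties.*

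(a) *Every cluster contains a terminal. Two terminals in one cluster of $\mathcal P_t$ are at $d_t$-distance at most $(2\ln n+1)r$.*

(b) *The partition $\mathcal P_{\tau(e)}$ separates the ends of $e$ with probability at most $(1+\log_2n)\ell_e/r$. It never does so if $\ell_e\le r/M$.*

(c) *Let $\pi_t(v)$ be the uniform distribution on the terminals in the cluster of $\mathcal P_t$ containing $v$. Then $\sum_{t\ge2}\|\pi_t(v)-\pi_{t-1}(v)\|_1\le2\ln n$ for every node $v$.*

**Proof.** Let $d'_t$ be the distance in $G_t$ after all lengths not exceeding $r/M$ are replaced by zero. On pairs of terminals, $d_t\le d'_t+r$.

Begin with a single cluster. At each time $t$, repeat the following step as long as some cluster $C$ contains two terminals at $d'_t$-distance greater than $2r\ln n$. The balls of radius $r\ln n$ about these terminals are disjoint. One of them, with centre $\zeta$, therefore contains at most half of the terminals of $C$. Draw $\varrho$ with density $\varphi(s)=ne^{-s}/(n-1)$ on $[0,\ln n]$, and split off the piece

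$$\{v\in C:\ d'_t(\zeta,v)\le r\varrho\}.$$

Both parts contain a terminal, so there are at most $n-1$ splits over the whole horizon. Let $\mathcal P_t$ be the partition reached at the end of time $t$. Then (a) holds.

To prove (b), consider a split, at a time $t\le\tau(e)$, of a cluster containing both ends of $e$. Their distances from $\zeta$ are both infinite or differ by at most $\ell_e$. They are equal if $\ell_e\le r/M$. Let $rs$ be the smaller distance. The conditional probability of separation is at most

$$\frac{\ell_e}{r}\varphi(s)\le\frac{\ell_e}{r}\Big(\Pr(\varrho\ge s)+\frac1{n-1}\Big).$$

Here $\Pr(\varrho\ge s)$ is the probability that the piece contains at least one end. This event occurs in at most $\log_2n$ of the splits under consideration, since each piece has at most half of the terminals of its cluster. Summing over the splits and taking expectations gives (b).

Finally, if the number of terminals in the cluster of $v$ falls from $k$ to $k'$, the distribution changes by $2(1-k'/k)\le2\ln(k/k')$. These bounds telescope to (c). $\square$

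The following theorem reverses (2.5) up to a factor that depends on $N$ alone.

**Theorem 3.3.** *Let Assumption 3.1 hold. There is an absolute constant $C$ such that, for every request set $W$,*

$$\sigma(W)\le\lambda^*(W)\le\lambda_{\rm lin}(W)\le C\log^4(2N)\,\sigma(W).$$

**Proof.** We may assume that $\sigma=\sigma(W)$ is finite. Fix positive lengths. We construct a random linear rule that satisfies (2.7) in expectation.

*Step 1. A routing for each time.* Put $r_k=2^kr_0$ and $D_k=(2\ln n+1)r_k$ for $k=0,\dots,m$. Choose $r_0$ and $m\ge1$ so that $D_0<\min\ell_e$ and $r_m\ge M\max\ell_e$. Lemma 3.2 with $r=r_k$ gives partitions $\mathcal P_{k,t}$ and distributions $\pi_{k,t}(v)$. For a terminal $v$, the distribution $\pi_{0,t}(v)$ is the unit mass at $v$. Let $\mathcal P_{m+1,t}$ be the trivial partition, and let $\pi_{m+1,t}(v)$ be the unit mass at $o$.

For terminals $\zeta,\zeta'$, take the *largest* $t$ such that $d_t(\zeta,\zeta')\le3D_k$. Let $g_k(\zeta,\zeta')$ be a unit flow from $\zeta$ to $\zeta'$ along a shortest path in that $G_t$. If there is no such $t$, let it be zero. In either case $|g_k(\zeta,\zeta')|_\ell\le3D_k$. Extend $g_k$ bilinearly to signed measures, and put

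$$A_t(v)=\sum_{k=0}^m g_k\big(\pi_{k,t}(v),\pi_{k+1,t}(v)\big).$$

Let $v$ be a terminal live at $t$. Every pair occurring in the $k$th term is at $d_t$-distance at most $D_k+2D_k$. Its flow thus starts at $t$ and is mapped by $B$ to $\delta_\zeta-\delta_{\zeta'}$. Telescoping over $k$, we obtain

$$A_t(v)\ \text{starts at }t,\qquad BA_t(v)=\delta_v. \tag{3.1}$$

*Step 2. Changes of routing are circulations.* We omit the argument $v$. Put $f_{k,1}=g_k(\pi_{k,1},\pi_{k+1,1})$ for $0\le k\le m$. For $t\ge2$, put $f_{0,t}=0$, $\eta_{k,t}=\pi_{k,t}-\pi_{k,t-1}$ and

$$f_{k,t}=g_{k-1}(\pi_{k-1,t},\eta_{k,t})+g_k(\eta_{k,t},\pi_{k+1,t-1}),\qquad 1\le k\le m.$$

At a terminal, $\eta_{0,t}=\eta_{m+1,t}=0$. Bilinearity then gives

$$A_s(v)=\sum_{t\le s}\sum_k f_{k,t}(v). \tag{3.2}$$

Let $t\ge2$ and let $v$ be a terminal live at $t$. Clusters only shrink, so every pair occurring in $f_{k,t}(v)$ also occurs in $A_{t-1}(v)$. The measure $\eta_{k,t}$ has total mass zero, so the images under $B$ of the two terms of $f_{k,t}(v)$ cancel. Hence

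$$f_{k,t}(v)\ \text{starts at }t-1,\qquad Bf_{k,t}(v)=0. \tag{3.3}$$

For every node $v$, terminal or not, Lemma 3.2(c) gives

$$\sum_t|f_{k,t}(v)|_\ell\le(3+9\ln n)D_k. \tag{3.4}$$

*Step 3. Prediction of cut balances.* The function $f_{k,t}$ is constant on each class of the common refinement of $\mathcal P_{k-1,t}$, $\mathcal P_{k,t}$ and $\mathcal P_{k+1,t}$, where the first partition is omitted for $k=0$. Let $\mathcal Q_{k,t}$ be the family of those classes that contain a terminal live at $t$.

Extend each $U$ to the node $o$ so that its entries sum to zero, and put $U(Q)=\sum_{v\in Q}U_v$. Let $c_t(Q)$ be the sum of $c_e$ over the edges of $G_t$ with exactly one end in $Q$. Every $U\in W\cap L_t$ is carried by a flow in $G_t$ with $|z_e|\le\sigma c_e$. Therefore $|U(Q)|\le\sigma c_t(Q)$ on $W\cap L_t$.

The set $W$ is the unit ball of a norm on $L$. By the Hahn–Banach theorem there is a linear functional $y_{Q,t}$ on $L$ such that

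$$y_{Q,t}(U)=U(Q)\ \text{ on }L_t,\qquad |y_{Q,t}|\le\sigma c_t(Q)\ \text{ on }W. \tag{3.5}$$

Define

$$KU=\sum_t\sum_k\sum_{Q\in\mathcal Q_{k,t}}y_{Q,t}(U)\,f_{k,t}(Q).$$

Let $U\in L_s$. It is supported on terminals live at $s$. By (3.5) and (3.2), the terms with $t\le s$ add up to $\sum_vU_vA_s(v)$. By (3.1), this vector starts at $s$ and is mapped by $B$ to $U$. By (3.3), the remaining terms start at $s$ and lie in the kernel of $B$. Since $L_1=L$, it follows that $K$ is a linear rule.

*Step 4. The estimate.* Let $E_{e,k}$ be the event that $\mathcal P_{k,\tau(e)}$ separates the ends of $e$. We take it to be empty for $k=-1$ and $k=m+1$. An edge contributes to $c_t(Q)$ only for $t\le\tau(e)$, and nodes once separated remain so. Thus (3.4) and (3.5) give

$$\sum_e\ell_e\|K_e\|\le\sigma\sum_{t,k,Q}c_t(Q)|f_{k,t}(Q)|_\ell\le2\sigma(3+9\ln n)\sum_ec_e\sum_kD_k\,\mathbf 1\big[E_{e,k-1}\cup E_{e,k}\cup E_{e,k+1}\big].$$

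Bound $\Pr(E_{e,k})$ by 1 when $r_k\le\ell_e$, and use Lemma 3.2(b) otherwise. Scales with $r_k\ge M\ell_e$ contribute nothing, so

$$\sum_kr_k\Pr(E_{e,k})\le2\ell_e+(1+\log_2M)(1+\log_2n)\ell_e.$$

Neighbouring scales differ by a factor 2, and $M\le2N^2$. The expectation of $\sum_e\ell_e\|K_e\|$ is therefore at most $C\sigma\log^4(2N)\sum_e\ell_ec_e$. Some outcome satisfies this bound, and Lemma 2.1 completes the proof. $\square$

## 4. Linear rules for other classes of subsystems

We first allow unequal leakage rates and efficiencies.

**Assumption 4.1.** For some $\chi\ge2$:

(a) all $|a_j(t)|$ and $|b^i_j(t)|$ lie in $[1/\chi,\chi]$;

(b) every control with $|u^i_j(t)|\le p^i_j(t)$ for all $i,j,t$ belongs to $\chi P$.

Any system with nonzero coefficients and positive state bounds satisfies this assumption for some $\chi$. Each condition is checked on one subsystem at a time.

**Theorem 4.2.** *Let Assumption 4.1 hold. There is an absolute constant $C$ such that $\lambda_{\rm lin}(W)\le C\log^4(N\chi)\,\sigma(W)$ for every request set $W$.*

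**Proof.** The cases $\sigma(W)=0$ and $\sigma(W)=\infty$ are trivial, so scale $W$ to have $\sigma(W)=1$. Dividing $x_j(t)$ by $a_j(1)\cdots a_j(t)$ makes all $a_j(t)$ equal to 1 and leaves $P$ unchanged. The moduli of the new coefficients $b$ lie in $[\chi^{-T-1},\chi^{T+1}]$.

Put $\bar p^i(t)=\sum_jp^i_j(t)$. An error in (2.3) of modulus at most $\varepsilon\bar p^i(t)$ can be removed by sharing it among the subsystems in proportion to $p^i_j(t)$. This correction is linear and instantaneous. By Assumption 4.1(b) it adds at most $\varepsilon\chi$ to the loss.

*Step 1. Rounding.* Put $\beta=1+1/\chi$ and $\Gamma_m=\{\pm\beta^k:\ k\in\mathbb Z,\ |k|\le m\}$. Write each coefficient as $b=\kappa g$, with $1\le\kappa<\beta$ and $g\in\Gamma_{m_0}$. An integer $m_0=O(T\chi^2)$ suffices.

The *rounded system* has controls $u'=\kappa u$, coefficients $g$, control bounds $\kappa p$ and aggregate $\sum_ju'_j$. It also satisfies Assumption 4.1(b). For $u\in P$, the aggregates of $u$ and $\kappa u$ differ by at most $\bar p/\chi$. The correction above shows that $\sigma(W)\le2$ for the rounded system.

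*Step 2. Lifting to integrators.* Put $m=\lceil\chi\rceil m_0$. Take integrators $(j,h)$ for $h\in\Gamma_m$, and resources $(i,h')$ for $h'\in\Gamma_{m+m_0}$. The integrator $(j,h)$ has state bound $|h|q_j(t)$. At time $t$ it may use, for each $i$, the resource $(i,hg^i_j(t))$ with bound $|hg^i_j(t)|\kappa^i_j(t)p^i_j(t)$. Its other control bounds are zero.

Call $(i,h')$ *inner* if $h'\in\Gamma_{m-m_0}$. Given $U\in W$, request $h'U^i(t)$ at each inner resource and zero at the others. Give each resource that is not inner one extra integrator with sufficiently large bounds.

A trajectory $(x,u')$ of the rounded system yields the trajectories $(hx,hgu')$ of the copies. At an inner resource exactly one copy of each subsystem is attached, so the request there is met. The extra integrators balance the other resources. Hence the lifted request set has $\sigma\le2$. The lifted system has $O(NT\chi^3)$ resource nodes, so Theorem 3.3 gives a linear rule whose loss is at most some $\lambda=O(\log^4(N\chi))$. We take $\lambda\ge1$.

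*Step 3. Averaging.* Apply this rule, divide the state of $(j,h)$ by $h$ and its controls by $hg^i_j(t)$, and average over $h\in\Gamma_m$. The result is a control $u'$ of the rounded system with $u=u'/\kappa\in\lambda P$. It depends on $U$ linearly and without anticipation.

For each $i,j,t$, the fraction of copies attached to resources that are not inner is $\phi=2m_0/(2m+1)\le1/\chi$. The inner resources contribute exactly $(1-\phi)U$ to $\sum_ju'_j$. The others contribute at most $2\phi\lambda\bar p$ in modulus. Since $|U|\le\bar p$ and $|u-u'|\le\lambda p/\chi$, we get

$$\Big|\sum_ju_j-U\Big|\le4\lambda\bar p/\chi.$$

Correcting this error gives a linear rule with loss at most $5\lambda$. $\square$

We next consider subsystems that can always remain idle.

**Assumption 4.3.** For all $j$ and $t\ge2$, $\ |a_j(t)|\,q_j(t-1)\le q_j(t)$.

This covers storage devices of fixed capacity with arbitrary time-varying leakage, input coefficients, power limits and availability. No conditioning parameter is needed, and the whole set $\mathcal U$ can be served.

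**Theorem 4.4.** *Let Assumption 4.3 hold. Then $\lambda_{\rm lin}(\mathcal U)\le100\,\big(1+\ln(2N+1)\big)$.*

**Proof.** Fix positive lengths. For a vector $y$ on the nodes, put

$$\|y\|_t=\min\{|z|_\ell:\ Bz=y,\ z\text{ starts at }t\},$$

with $\min\emptyset=\infty$. This quantity is absolutely homogeneous, subadditive, positive for $y\ne0$, and nondecreasing in $t$. By (2.6), the number $\rho_v=\|\delta_v\|_{\tau(v)}$ is finite.

Call the vectors $\xi=\pm\delta_v/\rho_v$ *points*, and put $\tau(\xi)=\tau(v)$. Let $Z$ consist of $0$ and the $2N$ points at resource nodes. Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$, and put $H=H_{2N+1}$.

*Step 1. The routing.* Define

$$S(\xi,r)=\{\zeta\in Z:\ \|\xi-\zeta\|_{\tau(\xi)}\le r\}.$$

For $r<1$, let $\pi(\xi,r)$ be the uniform distribution on $S(\xi,r)$, or the zero measure if this set is empty. For $r\ge1$, let it be the unit mass at $0$, which then belongs to $S(\xi,r)$.

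For $\zeta,\zeta'\in Z$, take the largest $t$ with $\|\zeta-\zeta'\|_t\le3r$. Let $g_r(\zeta,\zeta')$ be a minimizer in the definition of this quantity, fixed once for each triple $(\zeta,\zeta',t)$. If there is no such $t$, let it be zero. Extend $g_r$ bilinearly, and put

$$A(\xi)=\frac1{\ln2}\int_0^1g_r\big(\pi(\xi,r),\pi(\xi,2r)\big)\frac{dr}r.$$

Every pair occurring here satisfies $\|\zeta-\zeta'\|_{\tau(\xi)}\le3r$. Hence

$$A(\xi)\ \text{starts at }\tau(\xi),\qquad |A(\xi)|_\ell\le3/\ln2<5. \tag{4.1}$$

For a point $\xi\in Z$, the mean $\mu(r)$ of $\pi(\xi,r)$ equals $\xi$ for small $r$ and $0$ for $r\ge1$. Therefore

$$BA(\xi)=\frac1{\ln2}\int_0^1\big(\mu(r)-\mu(2r)\big)\frac{dr}r=\xi. \tag{4.2}$$

*Step 2. A one-sided Lipschitz estimate.* Put

$$F(\xi,r)=H_{|S(\xi,r)|},\qquad \Phi(\xi)=\int_0^1\big(H-F(\xi,r)\big)\,dr.$$

The function $\Phi$ is even and takes values in $[0,H]$. Suppose that $\tau(\xi)\le\tau(\xi')$ and $\|\xi-\xi'\|_{\tau(\xi)}\le h$. We claim that

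$$|A(\xi)-A(\xi')|_\ell\le13\,\big[\,2Hh+\Phi(\xi')-\Phi(\xi)\,\big]. \tag{4.3}$$

Both $S(\xi,r)$ and $S(\xi',r)$ lie in $S(\xi,r+h)$. The measures attached to nested sets $S\subset S'\ne\emptyset$ differ in total mass norm by at most $2(1-|S|/|S'|)\le2(H_{|S'|}-H_{|S|})$. So, for $r<1$,

$$\omega(r):=\|\pi(\xi,r)-\pi(\xi',r)\|_1\le2\big[\,2F(\xi,r+h)-F(\xi,r)-F(\xi',r)\,\big].$$

Since $\int_0^1(F(\xi,r+h)-F(\xi,r))\,dr\le Hh$, the integral of $\omega$ over $[0,1]$ is at most twice the bracket in (4.3). Also $\omega(r)=0$ for $r\ge1$. Consequently

$$|A(\xi)-A(\xi')|_\ell\le\frac3{\ln2}\int_0^1\big(\omega(r)+\omega(2r)\big)\,dr=\frac9{2\ln2}\int_0^1\omega(r)\,dr.$$

This proves (4.3), as $9/\ln2<13$.

Replacing $A(\xi)$ by $\frac12(A(\xi)-A(-\xi))$ preserves (4.1)–(4.3). There is then a linear map $R$ on node vectors with $R\xi=A(\xi)$ at all points. By (4.1) and (4.2), its restriction $K$ to the span of $\mathcal U$ is a linear rule. Every $U\in\mathcal U$ equals $\sum_ez_eB_e$ with $|z_e|\le c_e$, where the $B_e$ are the columns of $B$. Thus

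$$\sum_e\ell_e\|K_e\|\le\sum_ec_e|RB_e|_\ell. \tag{4.4}$$

*Step 3. Estimates for the columns.* By (2.6), $B_e=\delta_v-\gamma\delta_w$ with $\tau(v)=\tau(e)\le\tau(w)$. Write this as $s\xi-s'\xi'$, where $\xi,\xi'$ are points, $s=\rho_v$ and $s'=|\gamma|\rho_w$. Put $\Delta_e=|s-s'|$. We have $\|B_e\|_{\tau(e)}\le\ell_e$ and $\|\xi'\|_{\tau(e)}\le1$. It follows that

$$s\le s'+\ell_e,\qquad s\|\xi-\xi'\|_{\tau(e)}\le\ell_e+\Delta_e,\qquad |RB_e|_\ell\le s|A(\xi)-A(\xi')|_\ell+5\Delta_e. \tag{4.5}$$

If the second term of the column is zero or absent, put $s'=0$. Then $s\le\ell_e$ and $|RB_e|_\ell\le5\ell_e$, which implies the relevant estimate below.

For a control variable the two points have the same time. Hence $\Delta_e\le\ell_e$, and (4.3) holds in both directions, so the terms with $\Phi$ may be dropped. This gives

$$|RB_e|_\ell\le(52H+5)\ell_e. \tag{4.6}$$

For a state variable we use (4.3), (4.5) and the inequality $s\Phi(\xi')\le s'\Phi(\xi')+H\ell_e$. This gives

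$$|RB_e|_\ell\le39H\ell_e+(26H+5)\Delta_e+13\big(s'\Phi(\xi')-s\Phi(\xi)\big). \tag{4.7}$$

*Step 4. Summation along a subsystem.* By Assumption 4.3, every nonnegative sequence $\psi$ with $\psi(T+1)=0$ satisfies

$$\sum_{t=1}^Tq_j(t)\big(|a_j(t+1)|\psi(t+1)-\psi(t)\big)\le0.$$

First take $\psi(t)=\rho_{[j,t]}$. Summing over the state variables, we get $\sum c_e(s'-s)\le0$. Since $\Delta_e=2\max(s-s',0)+(s'-s)$, it follows from (4.5) that $\sum c_e\Delta_e\le2\sum c_e\ell_e$.

Next take $\psi(t)=\rho_v\Phi(\delta_v/\rho_v)$ with $v=[j,t]$. This shows that the last terms in (4.7), weighted by $c_e$, have a nonpositive sum. Together with (4.6), we obtain

$$\sum_ec_e|RB_e|_\ell\le(91H+10)\sum_ec_e\ell_e\le100H\sum_ec_e\ell_e.$$

Since $H\le1+\ln(2N+1)$, the theorem follows from (4.4) and Lemma 2.1. $\square$

This gives an a priori bound for the aggregated problem, with no adjustment of the weights.

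**Corollary 4.5.** *Let Assumption 4.3 hold, let $\lambda=100(1+\ln(2N+1))$, and let $K$ be the rule of Theorem 4.4. Let $\Psi$ be any finite concave function of $U$, and let $X\ni0$ be any closed convex set. Denote by $\Psi^*$ the maximum of $\Psi(U)$ subject to (2.1)–(2.3) and $U\in X$. Denote by $\theta$ the value of the aggregated problem, in at most $N$ variables, obtained by substituting $z=KU$. Then*

$$\theta-\Psi(0)\le\Psi^*-\Psi(0)\le\lambda\,\big(\theta-\Psi(0)\big).$$

**Proof.** Disaggregated solutions are feasible for the original problem. If $U^*$ is optimal for the original problem, then $U^*/\lambda$ is feasible for the aggregated one. Concavity gives the second inequality. $\square$

## 5. Examples

**5.1.** The order in Theorem 4.4 is optimal among all rules. We adapt the load-balancing argument of [4]. Take one resource and $J=2^m$ integrators with $q_j(t)=1$. Assign one step to each dyadic block of $\{1,\dots,J\}$, larger blocks first, so that $N=T=2^{m+1}-1$. At the step of a block, put $p_j=1$ for its members and $p_j=0$ for the others.

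Consider a chain of blocks $S_0\supset\dots\supset S_m$, each a half of the preceding one. Request $|S_k|/2$ at the step of $S_k$ for $k<m$, request 1 at the step of $S_m$, and request zero otherwise. This request belongs to $\mathcal U$: with foresight, one uses $S_k\setminus S_{k+1}$ at the step of $S_k$, and finally $S_m$.

Against a given rule, choose $S_{k+1}$ after the step of $S_k$, as the half with the larger mean state. Its members cannot be controlled again before its own step. The mean state thus gains at least $\frac12$ at each of the first $m$ stages, and 1 at the last. Hence

$$\lambda^*(\mathcal U)\ge1+m/2>\tfrac12\log_2N.$$

**5.2.** The rule must have memory. Take one resource and two integrators, with constant bounds $p_1=q_1=1$, $p_2=T^{-1/2}$ and $q_2=T^{1/2}$. Suppose that fixed weights $u_j(t)=\alpha_j(t)U(t)$ have loss $\lambda$ on $\mathcal U$.

Every unit impulse belongs to $\mathcal U$, so $|\alpha_2(t)|\le\lambda T^{-1/2}$. The constant request $T^{-1/2}$ also belongs to $\mathcal U$, and it produces $x_1(T)\ge\sqrt T-\lambda$. Thus $\lambda\ge\sqrt T/2$, whereas a rule of the form (2.4) achieves $O(\log T)$.

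**5.3.** A logarithmic gap between linear and nonlinear rules can occur under Assumption 3.1. There are $\varepsilon>0$ and arbitrarily large 3-regular graphs in which every set $S$ of at most half of the vertices has at least $\varepsilon|S|$ boundary edges [14]. Take $T=1$, and let the $N$ vertices of such a graph be the resources. Let each edge be an integrator with $q=0$ and with control bound 1 at each of its two ends. Since there is only one step, $\lambda^*(\mathcal U)=1$.

By the max-flow min-cut theorem, $\mathcal U$ contains every vector with zero sum and entries of modulus at most $\varepsilon$. Let $d$ be the graph distance and $\bar d(w)$ the mean distance from $w$. Put $U^w_v=\bar d(w)-d(v,w)$. For adjacent $w,w'$ we have $U^w-U^{w'}\in(2/\varepsilon)\mathcal U$.

The two controls of an edge are opposite. Writing $(KU)_{e,w}$ for the control of edge $e$ at $w$, we find that a linear rule with loss $\lambda$ satisfies

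$$\sum_w\bar d(w)=\sum_wU^w_w=\sum_{e=ww'}\big(K(U^w-U^{w'})\big)_{e,w}\le3N\lambda/\varepsilon.$$

The degrees are bounded, so $\bar d(w)=\Omega(\log N)$. Hence $\lambda_{\rm lin}(\mathcal U)=\Omega(\log N)$. The best exponent of the logarithm in Theorem 3.3 therefore lies between 1 and 4. We have not determined it.

**5.4.** The results do not extend to two-dimensional states. Let $T=1$ and $n=2^m$. The orthogonal Walsh–Hadamard matrix $\Theta$ has entries $\pm n^{-1/2}$. It factors as $\Theta_m\cdots\Theta_1$, where each $\Theta_k$ is orthogonal and has two nonzero entries in each column. Arrange $N=n(m+1)$ resources in layers $0,\dots,m$ of size $n$.

For each $k<m$ and each index $w$, take a subsystem that supplies $s\delta_w$ in layer $k$ and $-s\Theta_{k+1}\delta_w$ in layer $k+1$, with $|s|\le\sqrt n$. It has three controls tied by two linear relations, which a two-dimensional state with zero bounds enforces. Give each resource in layers 0 and $m$ one further independent control in $[-1,1]$. Denote these two vectors of controls by $y$ and $y'$.

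For a request $U$ in layer 0, the balances force $U=y+\Theta^{-1}y'$. The requests $\sqrt n\,\delta_w$ are feasible with $y=0$, and the requests $\sqrt n\,\Theta^{-1}\delta_w$ are feasible with $y'=0$. Let a linear rule with loss $\lambda$ give $y=YU$ and $y'=Y'U$. All entries of $Y$ and $Y'\Theta^{-1}$ then have modulus at most $\lambda/\sqrt n$, so

$$n=\operatorname{tr}Y+\operatorname{tr}(Y'\Theta^{-1})\le2\lambda\sqrt n.$$

Thus $\lambda_{\rm lin}(\mathcal U)\ge\sqrt n/2=\Omega(\sqrt{N/\log N})$, although $\lambda^*(\mathcal U)=1$.
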